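# The Limits of Ad Slot Differentiation in Mobile Data Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile operator that rewards ad watching with data can sell the ad slots of its subscribers and non-subscribers separately. Yu, Wei, and Berry proved that this differentiation never lowers the optimal revenue, and found numerical gains of up to 20.3%. In this work, we bound the gain over all parameters of their model. For logarithmic utility and a type density that varies by a factor of at most $H$, we find the exact worst-case revenue ratio $\Gamma(H)$. It equals $9/8$ for uniform types and grows as $(3\sqrt3/16)\sqrt H$. If the operator may classify users arbitrarily, the exact ratio is $\frac43\Gamma(2H-1)$, which is $3/2$ for uniform types. Both ratios are tight for every data plan with quota $Q\le2$. We also determine which of the six settings studied by Yu, Wei, and Berry have a bounded gain. For each of their three utility families, the gain is bounded under uniform types and unbounded under truncated normal types. In all of our lower bounds, ad revenue dominates subscription revenue, and the operator without differentiation still chooses its reward and price optimally.

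## I. Introduction

Data rewards let a mobile operator turn spare network capacity into advertising revenue. Yu, Wei, and Berry [1] modeled this business as a Stackelberg game among an operator, users, and advertisers. Their *Subscription-Aware Rewarding (SAR) scheme* rewards only the subscribers of a data plan. Their *Subscription-Unaware Rewarding (SUR) scheme* rewards everyone.

The SUR scheme creates two groups of viewers. High-valuation subscribers watch ads to top up their plans, and low-valuation non-subscribers watch ads in place of a plan. Ads wear out with repetition, so a price that suits the heavier viewers does not suit the lighter ones. For this reason, [1] proposed to *differentiate* the two kinds of ad slots, and showed that the resulting optimal revenue satisfies $\Pi^{\rm SURD}\ge\Pi^{\rm SUR}$ [1, Theorem 4]. The size of the gain was studied only numerically.

We ask how large $\Pi^{\rm SURD}/\Pi^{\rm SUR}$ can be. A gap at one fixed reward does not answer this question, because the operator without differentiation can move to another reward. Moreover, the data demand need not be monotone in the reward, so the capacity may leave several intervals of rewards available. Table I gives our results for the six settings of [1, Section V].

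**Table I.** Supremum of $\Pi^{\rm SURD}/\Pi^{\rm SUR}$. Numerical values reported in [1] are in parentheses.

| Utility | Uniform types | Truncated normal types |
|---|---|---|
| Logarithmic | exactly $9/8$ (1.094) | $\infty$ |
| Generalized $\alpha$-fair, $\mu>0$ | between $2$ and $3$ | $\infty$ |
| Exponential | at most $5$ (1.099) | $\infty$ (1.203) |

### A. Our Contributions

**I. Differentiation by Subscription (Theorem 1):** *Under logarithmic utility and $\sup g/\inf g\le H$, where $g$ is the type density, the worst-case ratio is an explicit algebraic function $\Gamma(H)$.* For uniform types, the gain never exceeds 12.5%. The upper bound holds for every data plan, and it is tight for every plan with $Q\le2$.

**II. Differentiation by Any Classification (Theorem 2):** *Under the same assumptions, the worst-case ratio over all classifications of users is $\frac43\Gamma(2H-1)$.* A footnote in [1, Section IV-D] suggests classifying users by their predicted viewing. Under logarithmic utility and uniform types, even perfect prediction gains at most 50%.

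**III. Role of the Type Distribution (Theorems 3 and 4):** *For all three utility families of [1], the ratio is bounded under uniform types and unbounded under truncated normal types.* The second statement holds for every data plan, even when the operator has no spare capacity.

The lower bounds in Theorems 1, 2, and 4 also hold against the better of the SAR and SUR schemes.

### B. Related Work

*1) Data Rewards and Ad-Supported Services:* The closest work is [1], together with its conference version [2]. We take the model and the equilibrium characterization from [1]. Xiong *et al.* in [3] designed contracts for data rewarding. Guo *et al.* in [4] studied reward advertising in apps, and Ichihashi *et al.* in [5] studied mechanism design for ad-supported platforms. We know of no earlier worst-case bound on the gain from differentiating the ad slots in the model of [1].

*2) Third-Degree Price Discrimination:* Malueg and Snyder in [6] showed that discrimination across $k$ independent markets multiplies profit by at most $k$, given continuous demand and superadditive cost. Bergemann *et al.* in [7] obtained a factor of two for concave profit functions with a common support. These results do not apply here. Merging two groups of viewers changes how ads are displayed, so the merged demand can be far below the sum of the two demands.

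*3) Moment Inequalities:* Our upper bounds use classical tools. Lemma 3 contains the two-point Kantorovich inequality [8]. The proof of Theorem 1 uses a bathtub argument [9], and the proof of Theorem 2 adapts the method of Diaz and Metcalf [10]. What we call the effective audience is Kish's effective sample size [11].

## II. Model

In this section, we recall the game of [1] and the equilibrium results that we use.

### A. Network Operator

The operator offers a fixed plan with fee $F>0$ and quota $Q>0$. It chooses a reward of $\omega\ge0$ units of data per ad, and it sets the ad prices. We write $D(\omega)$ and $\hat D(\omega)$ for the total data demand under the SAR and SUR schemes. A reward is *feasible* if its demand is at most the capacity $C$, where $C\ge D(0)$.

### B. Users

There is a mass $N$ of users, whose types $\theta$ have a positive, piecewise continuous density $g$ on $[0,\theta_{\max}]$. A user who makes the subscription decision $r\in\{0,1\}$ and watches $x\ge0$ ads receives
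$$\theta u(Qr+\omega x)-Fr-\Phi x,$$
where $\Phi>0$. The SAR scheme allows $x>0$ only if $r=1$.

We take $u$ twice continuously differentiable on $[0,\infty)$, with $u(0)=0$, $u'>0$, $u''<0$, and $u'(\infty)=0$. The three families of [1] are:

- *Logarithmic:* $u(z)=\ln(1+z)$;
- *Generalized $\alpha$-fair:* $u(z)=\frac{(z+\mu)^{1-\alpha}-\mu^{1-\alpha}}{1-\alpha}$, with $0<\alpha<1$ and $\mu>0$;
- *Exponential:* $u(z)=1-e^{-\gamma z}$, with $\gamma>0$.

Define
$$c=\frac{\Phi}{\omega},\qquad z(\theta)=(u')^{-1}\!\left(\frac c\theta\right),\qquad \theta_0=\frac{F}{u(Q)},\qquad \theta_1=\frac{c}{u'(Q)},\qquad \theta_3=\frac{c}{u'(0)},$$
and let $\omega_-=\frac{\Phi u(Q)}{Fu'(0)}$ and $\omega_+=\frac{\Phi Q}{F}$. We keep the standing assumption of [1], which itself excludes $\mu=0$:
$$\theta_{\max}>\theta_0\,u'(0)/u'(Q).\tag{1}$$

**Proposition 1** ([1, Propositions 1, 3, and 5; Lemmas 2 and 3]). *Under the SUR scheme, users behave as follows.*

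- *Cases $\hat A$ and $\hat B$ ($\omega\le\omega_-$): The types $\theta\ge\theta_0$ subscribe. The types $\theta>\theta_1$, if any, watch $(z(\theta)-Q)/\omega$ ads.*
- *Case $\hat C$ ($\omega_-<\omega<\omega_+$): There is a unique $\theta_4\in(\theta_3,\theta_1)$ such that $z_4=z(\theta_4)$ satisfies*
$$\theta_4u(z_4)-cz_4=\theta_4u(Q)-F.\tag{2}$$
*It exceeds $\theta_0$ and increases with $\omega$. The types $\theta\ge\theta_4$ subscribe. The types in $P_{\rm I}=(\theta_1,\theta_{\max}]$ watch $(z(\theta)-Q)/\omega$ ads, and the types in $P_{\rm II}=(\theta_3,\theta_4)$ watch $z(\theta)/\omega$ ads.*
- *Case $\hat D$ ($\omega\ge\omega_+$): Nobody subscribes. The types $\theta>\theta_3$ watch $z(\theta)/\omega$ ads.*

*Under the SAR scheme, the first description holds whenever $\theta_1\ge\theta_0$. The demand $D(\omega)$ equals $D(0)$ while $\theta_1\ge\theta_{\max}$, and it strictly increases afterwards.*

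In Case $\hat C$, we have $\theta_3<\theta_0<\theta_4<\theta_1<\theta_{\max}$. We record three consequences. All proofs are in the appendices.

**Lemma 1.** *(i) The quantity $z_4$ is a continuous increasing bijection from $(\omega_-,\omega_+)$ to $(0,Q)$, and*
$$F/c=z_4+\big(u(Q)-u(z_4)\big)/u'(z_4).\tag{3}$$
*The threshold $\theta_4$ rises from $\theta_0$ to $\theta^\dagger=F/(Qu'(Q))$, and $\theta_1=\theta^\dagger$ at $\omega_+$. The demand $\hat D$ is continuous.*

*(ii) In Case $\hat C$,*
$$\theta_{\max}/\theta_1>\theta_0/\theta_3\ge z_4u'(0)/u(z_4).\tag{4}$$

*(iii) In Case $\hat C$, if $g$ is continuous at $\theta_4$, then*
$$\frac1N\frac{d\hat D}{d\ln\omega}=\int_{P_{\rm I}\cup P_{\rm II}}\frac{\partial z}{\partial\ln\omega}\,g\,d\theta-g(\theta_4)\,\frac{cz_4(Q-z_4)}{u(Q)-u(z_4)}.\tag{5}$$

### C. Advertisers

There are $K$ identical advertisers. Showing $t$ ads to one user is worth $Bt-At^2$ to an advertiser, where $A,B>0$.

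A *pool* $P$ is a measurable set of viewing types with positive mass. Its slots are sold at one price $p$ and displayed at random among its members. With $x(\theta)$ denoting the number of ads watched, let
$$n(P)=N\!\int_P g,\qquad M_j(P)=N\!\int_P x^j g,\qquad E(P)=\frac{M_1(P)^2}{M_2(P)},\qquad \ell(P)=\frac{M_2(P)}{M_1(P)}.$$
We call $E(P)$ the *effective audience* and $\ell(P)$ the *load*. Note that $E(P)\le n(P)$.

Each advertiser buys $\frac{(B-p)_+}{2A}E(P)$ slots [1, Proposition 2 and Section IV-D]. Total sales may not exceed the supply $M_1(P)$. We write $R(P)$ for the revenue from $P$ at the best admissible price.

### D. Two-Stage Game

The operator moves first. It maximizes subscription revenue plus ad revenue over the feasible rewards and the prices. We compare four optimal values:

- $\Pi^{\rm SAR}$ and $\Pi^{\rm SUR}$: all viewers form one pool.
- $\Pi^{\rm SURD}$: the SUR scheme, with $P_{\rm I}$ and $P_{\rm II}$ as separate pools in Case $\hat C$.
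- $\Pi^{\rm ANY}$: the SUR scheme, with any finite partition of the viewers into pools. Here we take the supremum.

## III. Revenue of Pools

In this section, we reduce comparisons of revenues to comparisons of effective audiences. Let $V=\frac{KB^2}{8A}$ and $\tau=\frac{KB}{4A}$. Let $q(s)=2s-s^2$ for $0\le s\le1$, and $q(s)=1$ for $s>1$.

**Lemma 2.** *We have $R(P)=V\,E(P)\,q(\ell(P)/\tau)$. As a function of $(E,M_1)$, this revenue is nondecreasing in both arguments and homogeneous of degree one.*

For a partition $P_1,\dots,P_k$ of $P$, define $G=\sum_iE(P_i)/E(P)$.

**Lemma 3.** *(i) We have $\sum_iR(P_i)\le G\,R(P)$ and $1\le G\le n(P)/E(P)$.*

*(ii) Suppose $k=2$ and $\rho=\ell(P_2)/\ell(P_1)\le1$. Let $\pi_i=M_1(P_i)/M_1(P)$. Then*
$$G=1+\pi_1\pi_2\frac{(1-\rho)^2}{\rho}\le\frac{(1+\rho)^2}{4\rho}.\tag{6}$$
*Moreover, $G\le1+E(P_2)/E(P_1)$ and $R(P)\ge R(P_1)$.*

Part (i) shows that the supply constraint never increases the gain. Splitting a pool does not affect subscriptions or data demand. Hence, a bound on $G$ at every reward is also a bound on the ratio of optimal revenues. The next lemma goes in the other direction.

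**Lemma 4.** *Fix all parameters except $A$ and $B$. Suppose that the single pool has effective audience at most $E^*$ at every feasible reward of the SUR scheme (or of both schemes). Suppose that at some feasible SUR reward, a partition has $\sum_iE(P_i)=E^\circ$. Then for every $\varepsilon>0$, there are $A,B>0$ for which this partition earns at least $E^\circ/E^*-\varepsilon$ times $\Pi^{\rm SUR}$ (or times $\max\{\Pi^{\rm SAR},\Pi^{\rm SUR}\}$).*

## IV. Logarithmic Utility Function

For $w\ge1$, let $\beta(w)$ be the unique root in $(0,1/3)$ of
$$w\beta^2(3-\beta)=1-3\beta,\tag{7}$$
and define
$$\Gamma(w)=\frac{3\,(1+\beta(w))^2}{16\,\beta(w)}.$$
Then $\beta(1)=2-\sqrt3$ and $\Gamma(1)=9/8$. Also, $\Gamma(2)\approx1.22$, $\Gamma(10)\approx1.72$, and $\Gamma(w)\sim\frac{3\sqrt3}{16}\sqrt w$ as $w\to\infty$.

### A. Differentiation by Subscription

**Theorem 1.** *Let $u(z)=\ln(1+z)$ and $H\ge1$.*

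*(i) If $\sup g/\inf g\le H$, then $\Pi^{\rm SURD}\le\Gamma(H)\,\Pi^{\rm SUR}$.*

*(ii) Fix any $F,\Phi,N,K$, any $Q\le2$, and any $\varepsilon>0$. There exist $\theta_{\max}$, $C$, $A$, $B$, and a nonincreasing density with $\sup g/\inf g=H$, such that*
$$\Pi^{\rm SURD}\ge(\Gamma(H)-\varepsilon)\max\{\Pi^{\rm SAR},\Pi^{\rm SUR}\}.$$

In the extremal market, many non-subscribers watch a few ads each, while fewer subscribers watch many. The type density drops exactly at the marginal subscriber. This drop ensures that every larger reward violates the capacity. The range $Q\le2$ covers all the plans used in the experiments of [1].

**Example 1.** Take $F=30$ and $Q=0.8$, as in [1, Section V-A]. For $H=1$, our construction gives uniform types with $\theta_{\max}\approx112.7$ and $C\approx0.558N$. About 39% of the users watch ads. The gain tends to 12.5% as $V\to\infty$ with $\tau$ fixed and small.

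### B. Differentiation by Any Classification

**Theorem 2.** *Let $u(z)=\ln(1+z)$ and $H\ge1$.*

*(i) If $\sup g/\inf g\le H$, then $\Pi^{\rm ANY}\le\frac43\Gamma(2H-1)\,\Pi^{\rm SUR}$.*

*(ii) Fix any $F,\Phi,N,K$, any $Q\le2$, and any $\varepsilon>0$. There exist $\theta_{\max}$, $C$, $A$, $B$, and a density with $\sup g/\inf g=H$, such that*
$$\Pi^{\rm ANY}\ge\left(\tfrac43\Gamma(2H-1)-\varepsilon\right)\max\{\Pi^{\rm SAR},\Pi^{\rm SUR}\}.$$

The term $2H$ arises because a subscriber and a non-subscriber can watch the same number of ads. The SUR scheme therefore overlays two parts of the type density. For large $H$, the limit in Theorem 2 exceeds that in Theorem 1 by a factor of only about $4\sqrt2/3\approx1.89$.

## V. Comparison Between Type Distributions

In this section, we treat the remaining entries of Table I.

### A. Uniformly Distributed User Types

**Theorem 3.** *Let $\theta$ be uniform on $[0,\theta_{\max}]$.*

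*(i) For every generalized $\alpha$-fair utility with $\mu>0$, we have $\Pi^{\rm SURD}\le3\,\Pi^{\rm SUR}$. The supremum of $\Pi^{\rm SURD}/\Pi^{\rm SUR}$ over this family and all other parameters is at least $2$.*

*(ii) For every exponential utility, we have $\Pi^{\rm SURD}\le5\,\Pi^{\rm SUR}$.*

Part (i) shows that the constant $9/8$ does not extend to other utilities. The proof of part (ii) uses the operator's choice of reward. When heavy-viewing non-subscribers dominate the pool, a smaller reward recovers a constant share of the value of the subscribers' slots.

### B. Truncated Normally Distributed User Types

**Theorem 4.** *Fix any $u,F,Q,\Phi,N,K,\theta_{\max}$ that satisfy (1) and*
$$u(Q)<\tfrac Q2\big(u'(0)+u'(Q)\big).\tag{8}$$
*For every $L>0$, there exist a normal distribution truncated to $[0,\theta_{\max}]$ and $A,B>0$ such that, with $C=D(0)$,*
$$\Pi^{\rm SURD}\ge L\max\{\Pi^{\rm SAR},\Pi^{\rm SUR}\}.$$

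Condition (8) holds for every $Q$ when $u'$ is strictly convex. It therefore holds for all three utility families.

The construction places the mean between the two groups of viewers. The users who give up their subscriptions release some data, and this data pays for the subscribers' ad watching. Viewing subscribers far outnumber viewing non-subscribers, but each watches very little. A single pool is then priced for the few heavy viewers, and it wastes almost all of the audience. These instances are extreme: viewers are a vanishing fraction of the population, and $V$ is correspondingly large.

## VI. Conclusion

We bounded the value of ad slot differentiation in the data rewarding model of [1]. Our results show that: (i) under logarithmic utility and uniform types, the gain is at most 12.5% from subscription status and at most 50% from any classification, and both limits are tight; (ii) under logarithmic utility, the worst-case ratios grow as the square root of the density ratio; (iii) under truncated normal types, there is no finite limit for any of the three utility families.

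We have not determined the exact constants in Theorem 3, or the exact ratios for a fixed quota $Q>2$ in Theorems 1 and 2. It would also be useful to find the exact ratio when subscriptions must provide a given share of the revenue.

## Outline

**Appendix A:** Proofs of Lemmas 1–4.
**Appendix B:** Proof of Theorem 1(i).
**Appendix C:** Proof of Theorem 2(i).
**Appendix D:** Proofs of Theorems 1(ii) and 2(ii).
**Appendix E:** Proof of Theorem 3.
**Appendix F:** Proof of Theorem 4.

## Appendix A: Proofs of Lemmas 1–4

*Proof of Lemma 1.* Substituting $\theta_4=c/u'(z_4)$ into (2) gives (3). The right side of (3) has derivative $-u''(z_4)(u(Q)-u(z_4))/u'(z_4)^2>0$. It runs from $u(Q)/u'(0)$ to $Q$, and so does $F/c$ as $\omega$ runs from $\omega_-$ to $\omega_+$. This gives the bijection and the limits of $\theta_4$. In Case $\hat C$,
$$\hat D/N=\int_{\theta_3}^{\theta_4}zg+Q\int_{\theta_4}^{\theta_1}g+\int_{\theta_1}^{\theta_{\max}}zg .$$
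By the limits of $\theta_4$, this expression joins the adjacent cases continuously. This proves (i).

The first inequality in (4) restates (1). By (2),
$$\theta_4u(z_4)-cz_4=(\theta_4-\theta_0)u(Q)\ge(\theta_4-\theta_0)u(z_4).$$
Hence, $\theta_0u(z_4)\ge cz_4$, which is the second inequality.

Differentiating (2) gives $d\theta_4/d\ln\omega=cz_4/(u(Q)-u(z_4))$. A user's data is continuous in its type at $\theta_3$ and $\theta_1$, and it jumps by $Q-z_4$ at $\theta_4$. Differentiating $\hat D$ therefore gives (5). ∎

*Proof of Lemma 2.* Selling a fraction $\phi\in[0,1]$ of the slots requires the price $p=B-2A\phi\ell/K$. With $s=\phi\ell/\tau$, the revenue is $\phi M_1p=VE(2s-s^2)$. Maximizing over $0\le s\le\ell/\tau$ gives the formula. Next, write $R=VE\,q(M_1/(\tau E))$. The remaining claims follow because $q$ is concave and nondecreasing with $q(0)=0$. ∎

*Proof of Lemma 3.* Let $E^\circ=\sum_iE(P_i)$. The Cauchy–Schwarz inequality gives $E(P)\le E^\circ\le n(P)$. Jensen's inequality with weights $E(P_i)/E^\circ$ gives
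$$\sum_iR(P_i)\le VE^\circ q\!\left(\frac{M_1(P)}{\tau E^\circ}\right)\le VE^\circ q\!\left(\frac{M_1(P)}{\tau E(P)}\right)=G\,R(P).$$

For (ii), we have $\ell(P)=\sum_i\pi_i\ell(P_i)$. Hence,
$$G=\Big(\sum_i\pi_i\ell(P_i)\Big)\Big(\sum_i\pi_i/\ell(P_i)\Big).$$
Expanding and using $\pi_1\pi_2\le1/4$ gives (6). Finally, $M_1(P)\ge M_1(P_1)$ and $\ell(P)\le\ell(P_1)$ imply $E(P)\ge E(P_1)$. This and Lemma 2 give the last two claims. ∎

*Proof of Lemma 4.* User behavior and feasibility do not depend on $A$ or $B$. Any pair $(V,\tau)$ of positive numbers is realized by $B=2V/\tau$ and $A=KV/(2\tau^2)$. Choose $\tau\le\min_i\ell(P_i)$. Then the partition earns at least $VE^\circ$, while the single pool earns at most $NF+VE^*$ in total at every feasible reward. Let $V\to\infty$. ∎

## Appendix B: Proof of Theorem 1(i)

*Proof.* By Lemma 3, it suffices to show that $G\le\Gamma(H)$ in Case $\hat C$. Since $z(\theta)=\theta/c-1$, we have $\Phi x=\theta-\theta_1$ on $P_{\rm I}$ and $\Phi x=\theta-\theta_3$ on $P_{\rm II}$. Rescaling $x$ or the mass does not change $G$. We may thus assume that, in each pool, $x$ has a density $f$ with $1\le f\le H$ on some interval $[0,X]$.

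**Step 1:** We show that each pool satisfies
$$\tfrac23\sqrt{2M_1/H}\ \le\ \ell\ \le\ \tfrac23\sqrt{2M_1}.\tag{9}$$
Let $Y=\sqrt{2M_1/H}$. The function $x(x-Y)\,(f-H\mathbb 1_{[0,Y]})$ is nonnegative. Integrating it gives
$$M_2\ge YM_1-HY^3/6=\tfrac23YM_1.$$
For the other bound, $f\ge1$ gives $M_2-XM_1=\int_0^Xx(x-X)f\le-X^3/6$. The expression $XM_1-X^3/6$ is largest at $X=\sqrt{2M_1}$, where it equals $\frac23\sqrt{2M_1}\,M_1$.

**Step 2:** We bound $G$. Let $P_1$ be the pool with the larger load, and define $s>0$ by $Hs^2=M_1(P_2)/M_1(P_1)$. By (9), we have $s\le\rho\le1$. The function $(1-\rho)^2/\rho$ decreases on $(0,1]$. Hence, (6) gives
$$G\le1+\frac{Hs(1-s)^2}{(1+Hs^2)^2}=\frac{(1+Hs)(1+Hs^3)}{(1+Hs^2)^2}.\tag{10}$$
On $(0,1)$, the derivative of the right side has the sign of $1-3s-Hs^2(3-s)$, which is strictly decreasing. The maximum is therefore at $s=\beta=\beta(H)$. By (7), we have $H\beta^2=\frac{1-3\beta}{3-\beta}$, so the maximum equals
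$$1+\frac{(1-3\beta)(3-\beta)}{16\beta}=\Gamma(H).\qquad∎$$

## Appendix C: Proof of Theorem 2(i)

*Proof.* Fix any reward with viewers, and let $P$ be the set of all viewers. It consists of one or two intervals of types. On each, $\Phi x$ equals the type minus the left endpoint. After rescaling, $x$ has a density $f$ on $[0,1]$ with $1\le f\le2H$.

Let $\beta=\beta(2H-1)$. Equation (7) can be written as $2H\beta^2(3-\beta)=(1-\beta)^3$. The quadratic $(x-\beta)(x-1)$ is positive on $[0,\beta)$ and negative on $(\beta,1)$. Hence,
$$M_2-(1+\beta)M_1+\beta n=\int_0^1(x-\beta)(x-1)f\,dx\le\frac{2H\beta^2(3-\beta)-(1-\beta)^3}{6}=0 .$$
By the AM–GM inequality, $2\sqrt{\beta nM_2}\le(1+\beta)M_1$. Therefore,
$$\frac{n(P)}{E(P)}\le\frac{(1+\beta)^2}{4\beta}=\frac43\Gamma(2H-1).$$
Lemma 3(i) completes the proof. ∎

## Appendix D: Proofs of Theorems 1(ii) and 2(ii)

*Proof.* Set $H'=0$ for Theorem 1 and $H'=H-1$ for Theorem 2. Let $w=H+H'$ and $\beta=\beta(w)$. By (7) and $Q\le2$, we have $w\beta^2<1/3$ and $\beta(1+Q)<1$.

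**Step 1:** We construct the instance. In Case $\hat C$, write $y=z_4$, $a=\theta_{\max}-\theta_1$, and $b=\theta_4-\theta_3$. Then $\theta_3=c$, $\theta_1=c(1+Q)$, and $b=cy$. Equation (3) becomes
$$\frac{\theta_0}{c}=1+J(y),\qquad J(y)=\int_0^y\left(1-\frac{\ln(1+s)}{\ln(1+Q)}\right)ds.$$
The function $J$ is concave and increasing on $[0,Q]$, with $J(y)\le y$.

Let $\omega^*$ be the reward at which $y=\beta Q$, and mark all quantities at $\omega^*$ with a star. Choose $\theta_{\max}=c^*(1+2Q)$, so that $a^*=c^*Q$ and $b^*=\beta a^*$. Assumption (1) holds because
$$\theta_0(1+Q)\le c^*(1+\beta Q)(1+Q)<\theta_{\max}.$$
With a normalizing constant $g_0$, define
$$g(\theta)=\begin{cases}Hg_0,&\theta\le\theta_4^*,\\ (1+H')g_0,&\theta_1^*\le\theta\le\theta_1^*+b^*,\\ g_0,&\text{otherwise},\end{cases}$$
and set $C=\hat D(\omega^*)$.

**Step 2:** We show that $D(0)<C\le D(\omega^*)$. At $\omega^*$, we have $\theta_1^*>\theta_0$. Under both schemes, the subscribers' ad watching therefore adds $Ng_0(a^{*2}+H'b^{*2})/(2c^*)$ to $D(0)$.

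Under the SUR scheme, $P_{\rm II}$ also earns data, and the types in $[\theta_0,\theta_4^*)$ give up their quota. Since $\theta_4-\theta_0=c(y-J(y))$, the net addition is
$$NHg_0c^*\int_0^{\beta Q}\left(s-\frac{Q\ln(1+s)}{\ln(1+Q)}\right)ds .$$
The integrand is at most $0$ by the concavity of the logarithm. It is at least $-s$ because $Q/\ln(1+Q)\le2$ for $Q\le2$. Hence, this term lies in $[-NHg_0b^{*2}/(2c^*),\,0]$. The claim follows from $Hb^{*2}<a^{*2}$. In particular, every feasible SAR reward is at most $\omega^*$.

**Step 3:** We control the ratio $a/b$. Let $m=\theta_{\max}/\theta_0>1+Q$. Throughout Case $\hat C$,
$$\frac ab=\frac{m-(1+Q)+mJ(y)}{y}.$$
This decreases in $y$, so $b\le\beta a$ for $\omega\le\omega^*$.

Next, $\ln(1+Q)\le Q/\sqrt{1+Q}$ gives $J(Q)=Q/\ln(1+Q)-1\ge\sqrt{1+Q}-1$. Hence, throughout Case $\hat C$,
$$\frac ab>\frac{(1+Q)J(Q)}{Q}\ge\frac{1+Q}{1+\sqrt{1+Q}}\ge\frac12.$$

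**Step 4:** We show that every SUR reward above $\omega^*$ is infeasible. For $\omega^*<\omega<\omega_+$, we have $\theta_4^*<\theta_4<\theta_1^*$. Thus $g(\theta_4)=g_0=\inf g$. By (5),
$$\frac{c}{Ng_0}\frac{d\hat D}{d\ln\omega}\ \ge\ a\theta_1+\frac{b(c+\theta_4)}2-b\,\frac{\theta_1-\theta_4}{\ln(\theta_1/\theta_4)}\ \ge\ a\theta_1-\frac{b(\theta_1-c)}2\ >\ 0 .$$
The second inequality bounds the logarithmic mean by the arithmetic mean. The third uses $a>b/2$. Since $\hat D$ is continuous and also increases in Case $\hat D$, we obtain $\hat D(\omega)>C$ for all $\omega>\omega^*$.

**Step 5:** We bound the effective audience at every reward $\omega\le\omega^*$ with viewers. Under either scheme, the mass density of $\Phi x$ in the single pool is
$$Ng_0\left(\mathbb 1_{[0,a]}+H\,\mathbb 1_{[0,b]}+H'\,\mathbb 1_{[0,b']}\right).$$
Here $a\le a^*$ and $b'=(a-(1-\beta)a^*)_+\le\beta a$. We set $b=0$ if no non-subscriber watches ads. It follows that $E=\frac34Ng_0\,a\,\Psi(b/a,b'/a)$, where
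$$\Psi(s,s')=S_2^2/S_3,\qquad S_j=1+Hs^j+H's'^{\,j}.$$
On $[0,\beta]^2$, the derivative $\partial\Psi/\partial s$ is a nonnegative multiple of $4S_3-3sS_2$. This factor is positive because $S_3\ge1$, $3s<1$, and $S_2<4/3$. The same argument applies to $s'$. Therefore,
$$E\le E^*=\frac34Ng_0a^*\,\frac{(1+w\beta^2)^2}{1+w\beta^3}.$$

**Step 6:** We differentiate the slots at $\omega^*$. For Theorem 1,
$$E(P_{\rm I})+E(P_{\rm II})=\tfrac34Ng_0a^*(1+H\beta).$$
This equals $\Gamma(H)E^*$, by the evaluation of (10) at $s=\beta$.

For Theorem 2, the total mass of viewers is $n=Ng_0a^*(1+w\beta)=\frac43\Gamma(w)E^*$. Given $\delta>0$, put the viewers with $x<\delta$ in one pool. Divide the others into finitely many pools, in each of which $x$ varies by a factor of at most $1+\delta$. Each of the latter pools has $E(P_i)\ge n(P_i)/(1+\delta)$. Thus $\sum_iE(P_i)\to n$ as $\delta\to0$.

Lemma 4 completes both proofs. ∎

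## Appendix E: Proof of Theorem 3

*Proof.* Let $g_0=1/\theta_{\max}$. At a fixed reward, we may measure viewing by the data earned, $t=\omega x$. This changes neither effective audiences nor ratios of loads. In each of $P_{\rm I}$ and $P_{\rm II}$, the variable $t$ ranges over an interval $[0,X]$. We denote the two lengths by $X_{\rm I}$ and $X_{\rm II}=z_4$.

**Step 1:** We prove a monotonicity property. Let $f$ be a continuous density, restricted to $[0,X]$, such that $tf(t)$ is nondecreasing. Then $\ell\ge X/2$. We have
$$E=\max_\phi\int_0^X(2\phi t-\phi^2t^2)f\,dt.$$
The maximizer $\phi=1/\ell$ makes the integrand nonnegative. Hence, *$E$ does not decrease if we increase $f$ on $[0,X]$.* Also, $dE/dX=(2X/\ell-X^2/\ell^2)f(X)\ge0$, so *$E$ is nondecreasing in $X$.*

**Step 2:** We prove the upper bound for the $\alpha$-fair utility. Here $\theta=c(z+\mu)^\alpha$. The mass density of $t$ is $Ng_0c\alpha(t+Z)^{\alpha-1}$, where $Z=Q+\mu$ for $P_{\rm I}$ and $Z=\mu$ for $P_{\rm II}$. Step 1 applies to both densities.

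First, suppose $\ell(P_{\rm II})\ge\ell(P_{\rm I})$. The load strictly increases with $X$. It also increases with $Z$, because the ratio of the density for $P_{\rm I}$ to that for $P_{\rm II}$ increases with $t$. Hence, $X_{\rm I}\le X_{\rm II}$. The density for $P_{\rm I}$ is pointwise smaller, so Step 1 gives $E(P_{\rm I})\le E(P_{\rm II})$. By Lemma 3(ii), $G\le2$.

Next, suppose $\ell(P_{\rm I})>\ell(P_{\rm II})$. Consider either pool, with types between $\underline\theta$ and $\overline\theta$, and let $\zeta=\ln(1+X/Z)=\alpha^{-1}\ln(\overline\theta/\underline\theta)$. Its density can be written as $Ng_0\alpha\theta/(t+Z)$. Step 1 gives
$$Ng_0\alpha\,\underline\theta\,\eta(\zeta)\le E\le Ng_0\alpha\,\overline\theta\,\eta(\zeta),\qquad \eta(\zeta)=\frac{\big(\int_0^\zeta(e^v-1)\,dv\big)^2}{\int_0^\zeta(e^v-1)^2\,dv}.\tag{11}$$
The function $\eta$ is nondecreasing by Step 1, and it tends to $2$ as $\zeta\to\infty$.

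We claim that $\eta(2\zeta)\le2\eta(\zeta)$. Let $h(v)=e^v-1$. Let $k(v)$ be the multiple of $e^{2v}-1$ with the same integral as $h$ on $[0,\zeta]$. Then $k-h$ changes sign once, from negative to positive, and $k+h$ is increasing. Hence, $\int k^2\ge\int h^2$. Since $\eta(2\zeta)=2(\int k)^2/\int k^2$, the claim follows.

Let $r=z_4/\mu$. Jensen's inequality gives
$$\frac{u(z_4)}{z_4u'(0)}=\frac1r\int_0^r(1+s)^{-\alpha}ds\le\left(\frac{\ln(1+r)}r\right)^{\alpha}\le(1+r)^{-\alpha/2}.$$
By (4), we obtain $\zeta_{\rm I}\ge\zeta_{\rm II}/2$. Then (11), the claim, and $\theta_4<\theta_1$ give $E(P_{\rm II})\le2E(P_{\rm I})$. By Lemma 3(ii), $G\le3$.

**Step 3:** We prove the lower bound for the $\alpha$-fair utility. Take $\mu=1$, $\Lambda=1+Q$, and $\theta_{\max}=\theta_0\Lambda^{2\alpha}$, which satisfies (1). Take $C\ge\hat D(\omega)$ for all $\omega\le\omega_+$.

In Cases $\hat B$ and $\hat D$, the viewers form one interval of the form treated in (11). Hence, $E\le2\alpha N$.

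In Case $\hat C$, we have $\zeta_{\rm I}>\ln\Lambda>\zeta_{\rm II}$. For each pool,
$$\omega M_1=Ng_0\alpha\,\underline\theta\,Z\int_0^\zeta(e^v-1)e^{\alpha v}dv.$$
Thus $M_1(P_{\rm II})\le M_1(P_{\rm I})/\Lambda$. The single pool therefore has
$$E\le(1+1/\Lambda)^2E(P_{\rm I})\le2\alpha N(1+1/\Lambda)^2.$$

As $\omega\uparrow\omega_+$, we have $\zeta_{\rm II}\to\ln\Lambda$. Also, $\theta_1>\theta_3=\theta_1\Lambda^{-\alpha}>\theta_{\max}\Lambda^{-3\alpha}$. By (11), the limit of $E(P_{\rm I})+E(P_{\rm II})$ is at least $2\alpha N\Lambda^{-3\alpha}\eta(\ln\Lambda)$. By Lemma 4, the supremum of the revenue ratio is at least
$$\Lambda^{-3\alpha}\,\eta(\ln\Lambda)\,/\,(1+1/\Lambda)^2.$$
Letting $\alpha\to0$ and then $\Lambda\to\infty$ gives $2$.

**Step 4:** We show that, for the exponential utility, $\hat D$ is nondecreasing on $[0,\omega_+]$. Rescale data so that $\gamma=1$. Then $z=\ln(\theta/c)$, $\theta_3=c$, and $\theta_1=ce^Q$. Only Case $\hat C$ needs an argument. With $d=Q-z_4$, equation (5) gives
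$$\frac1{Ng_0}\frac{d\hat D}{d\ln\omega}=(\theta_4-c)+(\theta_{\max}-\theta_1)-\theta_1z_4\,\frac{d}{e^d-1}.$$
By (3) and (4),
$$\frac{\theta_{\max}}{\theta_1}-1>\frac{\theta_0}{c}-1=\frac{z_4-e^{-d}+e^{-Q}}{1-e^{-Q}}>0 .$$
Hence, $\theta_{\max}-\theta_1>\theta_1z_4-\theta_4+c$. Since $d\le e^d-1$, the derivative is positive.

**Step 5:** We show that $G\le2$ if $X_{\rm I}\ge X_{\rm II}$ or $X_{\rm I}\le1$. The mass densities of $t$ are $Ng_0\theta_1e^t$ for $P_{\rm I}$ and $Ng_0\theta_3e^t$ for $P_{\rm II}$. The load is thus the same increasing function of $X$ for both pools, and it lies in $[2X/3,X]$.

If $X_{\rm I}\ge X_{\rm II}$, then $P_{\rm I}$ has the larger load. By Step 1, it also has the larger effective audience. Hence, $G\le2$.

Suppose instead that $X_{\rm I}<X_{\rm II}$ and $X_{\rm I}\le1$. By (4),
$$e^{X_{\rm I}}>X_{\rm II}/(1-e^{-X_{\rm II}})\ge1+X_{\rm II}/2.$$
Thus $X_{\rm II}\le2(e-1)X_{\rm I}$, and $\rho\ge1/(3(e-1))>0.19$. By (6), $G<2$.

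**Step 6:** We treat a feasible reward $\omega$ with $X_{\rm II}>X_{\rm I}>1$. Here $P_{\rm II}$ has the larger load. By Lemma 3(ii), the subscription revenue plus $R(P_{\rm II})$ is at most $\Pi^{\rm SUR}$.

Let $\omega'<\omega$ be the reward at which $X_{\rm I}=1$. It lies in Case $\hat B$ or $\hat C$, and it is feasible by Step 4. Let $P_{\rm I}'$ be its set of viewing subscribers. We now measure viewing in ads. As $\omega$ varies, $M_1(P_{\rm I})$ is a fixed multiple of
$$(X_{\rm I}-1)e^{-X_{\rm I}}+e^{-2X_{\rm I}}.$$
This equals $e^{-2}$ at $X_{\rm I}=1$, and it is at most $2e^{-2}$ for $X_{\rm I}\ge1$. Moreover,
$$E(P_{\rm I}')=\frac{N}{e(e-2)}>\frac N2\ge\frac{E(P_{\rm I})}2.$$
Lemma 2 now gives $R(P_{\rm I})\le2R(P_{\rm I}')$. By Step 5 and Lemma 3(i) at $\omega'$, we have $R(P_{\rm I}')\le2\Pi^{\rm SUR}$. The differentiated revenue at $\omega$ is therefore at most $5\Pi^{\rm SUR}$. ∎

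## Appendix F: Proof of Theorem 4

*Proof.* **Step 1:** We choose the distribution. Let $\bar\theta=\theta_0u'(0)/u'(Q)$, which is the value of $\theta_1$ at $\omega_-$. Condition (8) is equivalent to $\theta^\dagger<(\theta_0+\bar\theta)/2$. Fix $\nu$ strictly between these two numbers. Let $g$ be the normal density with mean $\nu$ and standard deviation $\sigma$, truncated to $[0,\theta_{\max}]$. We will let $\sigma\to0$.

Fix $\omega_a>\omega_-$ close enough to $\omega_-$ that $\theta_1(\omega_a)-\nu>\nu-\theta_0$. Define $\omega_b$ by $\theta_1(\omega_b)=\nu$. Then $\omega_-<\omega_a<\omega_b<\omega_+$, and these rewards do not depend on $\sigma$.

In Case $\hat C$, we have $\hat D-D(0)=U-S$, where
$$U=\omega M_1(P_{\rm I}),\qquad S=NQ\int_{\theta_0}^{\theta_4}g-\omega M_1(P_{\rm II})\le Q\,n(P_{\rm II}).$$
Since $C=D(0)$, a reward in Case $\hat C$ is feasible exactly when $U\le S$. Under the SAR scheme, no feasible reward produces any viewer.

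**Step 2:** We derive estimates that are uniform over $\omega\in[\omega_a,\omega_b]$. On this interval, $\theta_4<\theta^\dagger<\nu$, and $\theta_4-\theta_0$ is bounded away from zero. For each small $\delta>0$,
$$\frac{\int_0^{\theta_4-\delta}g}{\int_{\theta_4-\delta/2}^{\theta_4}g}\le\frac{2\theta_{\max}}{\delta}\,e^{-3\delta^2/(8\sigma^2)}.$$
Thus the mass of $P_{\rm II}$ concentrates at $\theta_4$. It follows that, uniformly in $\omega$,
$$\omega M_1(P_{\rm II})/n(P_{\rm II})\to z_4,\qquad S/n(P_{\rm II})\to Q-z_4.$$
By Lemma 1(i), $z_4$ stays in a compact subset of $(0,Q)$. Hence, there is a constant $\kappa>0$ such that, for all small $\sigma$,
$$\omega M_1(P_{\rm II})\ge\kappa\,n(P_{\rm II}),\qquad S\ge\kappa\,n(P_{\rm II}).\tag{12}$$

On $P_{\rm I}$, write $v=\theta-\theta_1$. Since $u''$ is continuous and negative, $z(\theta)-Q$ lies between two fixed positive multiples of $v$. Since $\theta_1\ge\nu$, the density of $v$ is $e^{-v^2/(2\sigma^2)}$ times a nonincreasing function. Hence, $\int v^2g/\int vg\le\sigma\sqrt{\pi/2}$. For a constant $\kappa'$, we obtain
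$$\omega\,\ell(P_{\rm I})\le\kappa'\sigma.\tag{13}$$

**Step 3:** We locate the largest feasible reward. At $\omega_a$,
$$\frac{n(P_{\rm I})}{n(P_{\rm II})}\le\frac{\theta_{\max}\,g(\theta_1)}{(\theta_4-\theta_0)\,g(\theta_0)}\to0,\tag{14}$$
because $\theta_1$ is farther from $\nu$ than $\theta_0$ is. Also, $U$ is at most a constant times $n(P_{\rm I})$. By (12), the reward $\omega_a$ is feasible for small $\sigma$.

For $\omega_b\le\omega<\omega_+$, we have $U(\omega)\ge U(\omega_b)$, which is at least a positive constant times $\sigma$. In contrast, $S\le NQ\int_0^{\theta^\dagger}g=o(\sigma)$. These rewards are therefore infeasible.

For $\omega\ge\omega_+$, we have $\hat D(\omega)\ge\hat D(\omega_+)$. As $\sigma\to0$, the latter tends to $Nz(\nu)$, evaluated at $\omega_+$. This exceeds $NQ\ge D(0)$ because $\nu>\theta^\dagger$. These rewards are infeasible as well.

By continuity, for small $\sigma$ there is a largest feasible reward $\omega_\sigma\in[\omega_a,\omega_b)$, and $U=S$ at this reward. Let $n_\sigma$ be the value of $n(P_{\rm II})$ at $\omega_\sigma$.

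**Step 4:** We bound the effective audience of the single pool $P$ at every feasible reward. Both $P_{\rm I}$ and $P_{\rm II}$ grow with $\omega$. For $\omega\le\omega_a$, the bound (14) therefore gives $E(P)\le n(P)\le2n_\sigma$ when $\sigma$ is small.

For a feasible $\omega\in[\omega_a,\omega_\sigma]$, we have $U\le S\le Q\,n(P_{\rm II})$. By (12), $M_1(P_{\rm I})\le(Q/\kappa)M_1(P_{\rm II})$. Hence,
$$E(P)\le\frac{M_1(P)^2}{M_2(P_{\rm II})}\le\left(1+\frac Q\kappa\right)^2E(P_{\rm II})\le\left(1+\frac Q\kappa\right)^2n_\sigma .$$

**Step 5:** We differentiate the slots at $\omega_\sigma$. By $U=S$, (12), and (13),
$$E(P_{\rm I})=\frac{U}{\omega_\sigma\,\ell(P_{\rm I})}\ge\frac{\kappa\,n_\sigma}{\kappa'\sigma}.$$
This exceeds the bounds of Step 4 by a factor of order $1/\sigma$. Choose $\sigma$ so that the factor is at least $L+1$, and apply Lemma 4. ∎
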